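\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dX}{\mathbb{X}}
\newcommand{\dV}{\mathbb{V}}
\newcommand{\ent}{\mathsf{S}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
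\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Rate of Annealed Underdamped Langevin Dynamics\\ without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study underdamped Langevin dynamics that follow a path of Gibbs measures with Wasserstein action $\Ac$ during a time $T$, starting from the first measure of the path. For convex $L$-smooth potentials, Nagler, Falk and Habring bounded the final error in backward Kullback--Leibler divergence by $\Oc(\sqrt L\,\Ac/T)$. We replace convexity by a lower bound $-K$ on the Hessians and show that a piecewise constant schedule, combined with a restarted friction $6/t$, achieves the error $\Oc(\Ac/T^2+\sqrt K\,\Ac/T)$. The gradients are assumed Lipschitz, but the bound depends neither on their Lipschitz constant nor on the dimension, and no dissipativity or isoperimetry is needed. When this rate is at most one, no monotone schedule and no deterministic friction, bounded or of restart type, improves on it in the worst case by more than a constant factor. For the exponential Euler scheme we obtain guarantees directly in Kullback--Leibler divergence: accuracy $\eps^2$ takes $\Oc(\eps^{-4})$ iterations without convexity, $\Oc(\eps^{-3})$ under convexity, and $\tilde\Oc(\eps^{-1})$ under strong convexity.
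\end{abstract}

\section{Introduction}
Our aim is to sample from a Gibbs measure $\pi_0\propto e^{-\Psi_0}$ on $\R^d$, given the gradients of a family of potentials $(\Psi_\tau)_{\tau\in[0,1]}$. The measures $\pi_\tau\propto e^{-\Psi_\tau}$ connect a tractable distribution $\pi_1$ to the target. We use the annealed underdamped Langevin dynamics
\begin{equation}\label{eq:anuld}
\begin{cases}
\dd X_t=V_t\,\dd t,\\
\dd V_t=\{-\gamma_tV_t-\nabla\Psi_{\tau(t)}(X_t)\}\,\dd t+\sqrt{2\gamma_t}\,\dd W_t,
\end{cases}
\qquad t\in[0,T],
\tag{ANULD}
\end{equation}
where $W$ is a Brownian motion. The nonincreasing schedule $\tau(t)$ and the friction $\gamma_t$ are ours to choose. The difficulty of the path is measured by its action
\[
\Ac=\int_0^1|\pi'|^2(\tau)\,\dd\tau,
\]
where $|\pi'|$ is the metric derivative in the Wasserstein distance $\Wc_2$.

\citet{NFH} gave the first quantitative analysis of \eqref{eq:anuld} as a sampler. Write $\Wc_0=\Wc_2(\pi_1,\law X_0)$. For $L$-smooth potentials, a friction of order $\sqrt L$, and a schedule that slows down near $T$, their main theorem states
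\begin{equation}\label{eq:old}
\KL(\pi_0|X_T)\lesssim
\begin{cases}
\dfrac{\sqrt L}{T}\,(\Ac+\Wc_0^2)&\text{for convex potentials},\\[2ex]
\dfrac{L^{3/2}}{m^2T^3}\,\Ac+m\,e^{-cmT/\sqrt L}\,\Wc_0^2&\text{for $m$-strongly convex ones, } T\gtrsim\sqrt L/m.
\end{cases}
\end{equation}
In the strongly convex case they also show that $\tilde\Oc(\eps^{-2})$ exponential Euler steps give accuracy $\eps$ in total variation. They leave open the non-convex case and a discrete time bound in $\KL$. They also point out the gap to the $\tilde\Oc(\eps^{-1})$ steps that suffice without annealing.

\paragraph{Upper versus lower curvature}
The factor $\sqrt L$ in \eqref{eq:old} is the friction needed to make a synchronous coupling contract. With such a friction the motion is diffusive at all lengths above $L^{-1/2}$, so the stiffest direction slows down all others. We show that this loss can be avoided. The best possible rate is governed by the \emph{negative} curvature of the potentials, that is, by the sharpness of the barriers which mass has to cross.

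\paragraph{A case for restarts}
We change the potential in jumps. After each jump we set the friction to $6/t$, where $t$ is the time since the jump. Informally, the high initial friction removes the energy that the jump has put into stiff directions, and the low friction that follows lets the process move ballistically in the remaining ones.

\paragraph{Contributions.}
In the upper bounds below the gradients $\nabla\Psi_\tau$ are $L$-Lipschitz and $\nabla^2\Psi_\tau\succeq mI$ for some $m\in[-L,L]$. We put $K=\max\{-m,0\}$ and assume $\Ac<\infty$.

\begin{theorem}[continuous time, informal, see Corollary~\ref{cor:rates} and Theorem~\ref{thm:lower}]\label{thm:intro1}
Let $X_0\sim\pi_1$. For every $T>0$ there is an explicit restart scheme for which
\begin{equation}\label{eq:new}
\KL(\pi_0|X_T)\lesssim\Big(\frac1{T^2}+\frac{\sqrt K}{T}\Big)\Ac .
\end{equation}
Conversely, for all $K,T,\Ac$ for which the right-hand side is at most one, there is a path on $\R$ on which every monotone schedule and every deterministic friction, bounded or of restart type, has an error of at least this order. If $m>0$ and $T\ge36/\sqrt m$, then restart schemes achieve, for any initial law with finite second moment,
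\[
\KL(\pi_0|X_T)\lesssim\frac{\Ac}{\sqrt m\,T^3}+m\,e^{-c\sqrt mT}\,\Wc_0^2
\qquad\text{and}\qquad
\KL(\pi_0|X_T)\lesssim m\,e^{-c\sqrt mT}(\Ac+\Wc_0^2)
\]
with cubic and with geometric annealing levels, respectively.
\end{theorem}

For convex potentials, \eqref{eq:new} improves the rate $\sqrt L/T$ to $1/T^2$. For strongly convex ones, the $T^{-3}$ term in \eqref{eq:old} shrinks by the factor $(L/m)^{3/2}$. Since $K\le L$ always holds, the rate $\sqrt L\Ac/T$ is available for $T\ge L^{-1/2}$ on every smooth path of finite action, however multimodal.

\begin{theorem}[discrete time, informal, see Corollary~\ref{cor:complexity}]
Let $\dX_0\sim\pi_1$ and $\eps\in(0,1]$. With exact gradients, the exponential Euler discretization of a restart scheme reaches $\KL(\pi_0|\dX_T)\lesssim\eps^2$ after
\[
\Oc\bigg(1+\frac{L\Ac\sqrt d}{\eps^3}+\frac{L\sqrt K\,\Ac^{3/2}\sqrt d}{\eps^4}\bigg)
\]
iterations. If $m>0$, then $\tilde\Oc\big(\frac Lm\,\frac{\sqrt{d+m\Ac}}{\eps}\big)$ iterations suffice.
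\end{theorem}

The last bound closes the gap in $\eps$ mentioned above. The first one compares with $\tilde\Oc(dL^2\Ac^2/\eps^6)$ for annealed overdamped Langevin Monte Carlo \citep{GTC}. Unlike the discrete result of \citet{NFH}, neither bound requires control of $\partial_\tau\nabla\Psi_\tau$ or of the motion of the minimizers.

The main new tool is an auxiliary process that is tied by a spring to a random anchor. Given the anchor, its potential is strongly convex, so it relaxes at a ballistic rate. The spring force is large, but its conditional mean given the current state is controlled by the same entropy that is decaying. Only this conditional mean enters Girsanov's theorem.

\paragraph{Organization of the Article}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} defines the restart scheme. Sections~\ref{sec:cont} and~\ref{sec:disc} treat continuous and discrete time, and Section~\ref{sec:conclusion} lists limitations. The longer proofs are in Appendix~\ref{app:proofs}. The standard tools that we quote are stated in Appendix~\ref{app:tools}.

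\section{Related Work}\label{sec:related}
\paragraph{Non-annealed underdamped Langevin}
\citet{CLW} proved ballistic $L^2$ decay for convex potentials under a Poincar\'e inequality, with a corresponding rate under a lower Hessian bound. \citet{EL} showed that no lift can give more than such a square-root speed-up. \citet{Lu} obtained the ballistic rate in relative entropy by means of a second-order differential inequality for the Wasserstein distance of the position marginal; see \citet{LL} for extensions. \citet{BN} derived the rate $t^{-2}$ in forward $\KL$ for a fixed log-concave target and a friction of Nesterov type. Our Lemma~\ref{lem:decay} is a variant of these results, and we do not claim its mechanism as new. It combines Lu's inequality with the energy argument of \citet{SBC} for the friction $r/t$ with $r>3$. Restarting this friction is also familiar from optimization \citep{SBC}. For the exponential Euler scheme with a fixed target see \citet{CCBJ} and \citet{ZCLBE}.

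\paragraph{Annealing and the action}
\citet{GTC} introduced action bounds for annealed overdamped Langevin dynamics, and \citet{CAD} applied them to diffusion paths. These results need no convexity. The underdamped result of \citet{NFH} does. \citet{HN} recently proved a reverse transport inequality for underdamped dynamics in a fixed potential that is strongly convex outside a ball, with constants that are exponential in the problem parameters. They name the non-convex annealed case as future work.

\paragraph{Auxiliary processes}
Bounding a divergence by steering an auxiliary process goes back to \citet{ATW}. Kinetic versions are due to \citet{GW} and \citet{ACZ}, and our Proposition~\ref{prop:warmup} and Lemma~\ref{lem:last} are of this type. The Gaussian anchor is the augmentation behind the proximal sampler \citep{LST,CCSW}. Here it occurs only in the proof and is never simulated. We remove it with the Markovian projection of \citet{Gy} and \citet{BS}. Conditioning a drift before estimating an entropy is also central in \citet{La}.

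\paragraph{Putting the present article into context}
As far as we know, \eqref{eq:new} is the first action bound for \eqref{eq:anuld} in the literature that allows non-convex potentials, the first that is free of $L$, and the first with a matching lower bound. The lower bound is a rigorous form of the flux estimate of transition state theory \citep{HTB}.

\section{Notation and Assumptions}\label{sec:notation}
\paragraph{Notation}
We write $Z=(X,V)$ and $\|X\|=(\E|X|^2)^{1/2}$. The standard Gaussian on $\R^d$ is $\Nc$, and $\Pc_2$ is the set of probability measures with finite second moment. Inside $\KL$ and $\Wc_2$ a random variable stands for its law, and $\KL(\mu|\nu)=\int\log\frac{\dd\mu}{\dd\nu}\,\dd\mu$. The constants $c,C$ and those hidden in $\lesssim$ are absolute, and $\tilde\Oc$ also hides logarithms. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Wc_2^2(\pi_a,\pi_b)\le(b-a)\int_a^b|\pi'|^2(\tau)\,\dd\tau,\qquad 0\le a\le b\le1.
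\end{equation}

\begin{assumption}[Potential]\label{ass:pot}
The map $(\tau,x)\mapsto\nabla\Psi_\tau(x)$ is continuous and $L$-Lipschitz in $x$. For some $m\in[-L,L]$, every $\Psi_\tau-\frac m2|\cdot|^2$ is convex, and $K=\max\{-m,0\}$. The curve $(\pi_\tau)$ is absolutely continuous in $(\Pc_2,\Wc_2)$ with $0<\Ac<\infty$, and $\law X_0\in\Pc_2$.
\end{assumption}

This assumption is in force for all upper bounds. By a \emph{stage with force $F$}, where $F$ is a progressively measurable process, we mean the process
\begin{equation}\label{eq:stage}
X_t=X_0+\int_0^tV_u\,\dd u,\qquad
V_t=G_t-\int_0^t\Big(\frac ut\Big)^6F_u\,\dd u,\qquad
G_t=\int_0^t\Big(\frac ut\Big)^6\sqrt{\frac{12}u}\,\dd W_u .
\end{equation}
For $t>0$ it satisfies $\dd V_t=\{-\gamma_tV_t-F_t\}\dd t+\sqrt{2\gamma_t}\,\dd W_t$ with $\gamma_t=6/t$. We have $G_t\sim\Nc$, and no initial velocity appears. Integration by parts gives $|G_t|\lesssim t^{-1/2}\sup_{u\le t}|W_u|$. Hence, for $F_t=\nabla U(X_t)$ with $\nabla U$ Lipschitz, Picard iteration yields a unique solution, which is a measurable function of $(X_0,W)$.

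Let $Z^a$ solve the same differential equation on $[a,\infty)$, started from $(X_0,G_a)$. Gr\"onwall's inequality shows that
\begin{equation}\label{eq:approx}
\|Z^a_t-Z_t\|\to0\quad\text{as }a\downarrow0,\text{ for each }t>0.
\end{equation}
In particular, if $X_0\sim\varpi\propto e^{-U}$ with $\varpi\in\Pc_2$, then $Z_t\sim\varpi\otimes\Nc$ for all $t>0$. We call such a stage stationary.

\begin{assumption}[Restart scheme]\label{ass:scheme}
Fix an integer $n\ge1$, levels $1=\tau_0\ge\tau_1\ge\dots\ge\tau_n=0$, a duration $s>0$, and an integer $J\ge3$ such that $h:=2^{-J}s\le L^{-1/2}$. Put
\[
s_k=s\quad(1\le k\le n),\qquad s_{n+j}=2^{-j}s,\quad\tau_{n+j}=0\quad(1\le j\le J).
\]
The dynamics \eqref{eq:anuld} consist of $M=n+J$ consecutive stages. Stage $k$ has duration $s_k$ and force $\nabla\Psi_{\tau_k}(X_t)$, and it starts where the previous stage ended. The total time is $T=(n+1-2^{-J})s$.
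\end{assumption}

The constant $L$ only affects the number $J$ of closing stages, whose total duration is less than $s$. We state our bounds for the position. Redrawing the velocity from $\Nc$ at time $T$ gives the same bounds on phase space.

\section{Continuous Time Analysis}\label{sec:cont}
All our upper bounds rest on Lemma~\ref{lem:girsanov}. It says that changing the force by a control $c_t$ costs at most $\int\|c_t\|^2/(4\gamma_t)\,\dd t$ in $\KL$. We therefore look for cheap controls that steer the position to $\pi_0$.

\subsection{Warmup: Constant friction without convexity}
We first show that high friction and a continuous schedule already work without convexity. This result is not needed later, but it shows where the factor $\sqrt L$ comes from.

\begin{proposition}\label{prop:warmup}
Let $\gamma\equiv2\sqrt L$ and $Z_0\sim\pi_1\otimes\Nc$. Let $\tau$ be Lipschitz and nonincreasing, with $\tau(0)=1$, $\tau(T)=0$ and $|\dot\tau(t)|\le\alpha(T-t)^2/T^3$. Then
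\[
\KL(\pi_0|X_T)\lesssim\alpha\Big(\frac{\sqrt L}T+\frac1{\sqrt L\,T^3}\Big)\Ac .
\]
\end{proposition}

\begin{proof}
Let $b(t,\cdot)$ be the minimal velocity field of $t\mapsto\pi_{\tau(t)}$. As observed by \citet{NFH}, the measures $\pi_{\tau(t)}\otimes\Nc$ solve the Fokker--Planck equation of \eqref{eq:anuld} with $b$ added to the drift of the position. By the superposition principle they are the marginals of a weak solution $\hat Z$ of this modified equation. Put $b_u=b(u,\hat X_u)$, so that $\|b_u\|=|\dot\tau(u)|\,|\pi'|(\tau(u))$.

With $\phi(r)=(1-r^2)_+^2$ and $\ell_u=\min\{L^{-1/2},T-u\}$ define
\[
P_t=\int_0^t\phi\Big(\frac{t-u}{\ell_u}\Big)b_u\,\dd u,\qquad
Q_t=\int_0^t\frac1{\ell_u}\phi'\Big(\frac{t-u}{\ell_u}\Big)b_u\,\dd u .
\]
Then $\dot P=b+Q$ and $P_0=Q_0=P_T=0$. So $(\hat X-P,\hat V-Q)$ has the same initial law as $Z$ and its final position has law $\pi_0$. It solves \eqref{eq:anuld} with a control $c$, and since $\phi'(0)=0$,
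\[
|c_t|\le|\dot Q_t|+\gamma|Q_t|+L|P_t|\lesssim\int_0^t\frac{\mathbf 1\{t-u\le\ell_u\}}{\ell_u}\,\frac{|b_u|}{\ell_u}\,\dd u .
\]
The operator acting here on $|b_u|/\ell_u$ is the adjoint of $f\mapsto\ell_u^{-1}\int_u^{u+\ell_u}f$. It is bounded on $L^2[0,T]$ by the Hardy--Littlewood maximal inequality. The cost is thus at most $CL^{-1/2}\int_0^T(L+(T-u)^{-2})\|b_u\|^2\dd u$. We bound one factor $|\dot\tau|$ by the hypothesis and use the other to change variables.
\end{proof}

The control above cancels the difference of two forces pathwise. Its cost is therefore proportional to $(L+\gamma^2)/\gamma$, which is never below $2\sqrt L$. To do better we let the dynamics themselves relax the stiff directions.

\subsection{Restarted annealed Langevin}
\subsubsection{Setup and auxiliary process}
We begin with a single stage in a strongly convex potential. The proof of the next lemma is in Appendix~\ref{app:decay}. It matters that the bound involves neither the initial entropy nor any constant of $U$.

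\begin{lemma}[Integrated entropy decay]\label{lem:decay}
Let $U$ be strongly convex with Lipschitz gradient, and let $\varpi\propto e^{-U}$. For a stage with force $\nabla U(X_t)$ and $\law X_0\in\Pc_2$, the function $H(t)=\KL(Z_t|\varpi\otimes\Nc)$ satisfies
\[
\int_0^\infty tH(t)\,\dd t\le5\,\Wc_2^2(X_0,\varpi),\qquad H(t)\le\frac{10}{t^2}\,\Wc_2^2(X_0,\varpi).
\]
\end{lemma}

The following lemma is the core of the article. In it and in Lemma~\ref{lem:last}, $\Psi$ is any one of the potentials $\Psi_\tau$, and $\pi\propto e^{-\Psi}$.

\begin{lemma}[Auxiliary process]\label{lem:aux}
Let $\rho\in\Pc_2$, $w\ge\Wc_2(\rho,\pi)$, $s>0$ and $\kappa=(320s^{-2}-m)_+$. There is a stage on $[0,s]$ with $X_0\sim\rho$ and force $\nabla\Psi(X_t)-c_t$ such that
\begin{enumerate}
\item[(i)] $\int_0^s\frac t{24}\|c_t\|^2\,\dd t\le\frac12\kappa w^2$;
\item[(ii)] $\Wc_2(X_s,\pi)\le w/4$;
\item[(iii)] $\int_0^st\|V_t\|^2\,\dd t\le ds^2+20w^2$;
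\item[(iv)] $\int_0^t\|V_u\|\,\dd u\le t\sqrt d+w$ whenever $t\le\min\{s/8,L^{-1/2}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w=0$, the stationary stage with $c=0$ has all four properties. Let $w>0$, and suppose first that $\kappa>0$.

\emph{Step 1: the anchor.} Let $(X_0,\hat X_0)$ be an optimal coupling of $\rho$ and $\pi$. Put $Y=\hat X_0+\kappa^{-1/2}\xi$ with an independent $\xi\sim\Nc$, and let $W$ be independent of these variables. Given $Y=y$, the law of $\hat X_0$ is
\[
\pi^y\propto e^{-U_y},\qquad U_y(x)=\Psi(x)+\frac\kappa2|x-y|^2 .
\]
The potential $U_y$ is strongly convex with constant $\kappa+m\ge320s^{-2}$. Let $Z$ be the stage with force $\nabla U_Y(X_t)$ started from $X_0$, and define
\[
\Hc(t)=\E\,\KL\big(\law(Z_t|Y)\,\big|\,\pi^Y\otimes\Nc\big).
\]
Given $Y$, the pair $(X_0,\hat X_0)$ couples $\law(X_0|Y)$ with $\pi^Y$. We apply Lemma~\ref{lem:decay} conditionally on $Y$ and average, which gives
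\begin{equation}\label{eq:Hc}
\int_0^st\Hc(t)\,\dd t\le5w^2,\qquad\Hc(s)\le10w^2/s^2 .
\end{equation}

\emph{Step 2: properties (ii)--(iv).} The average of $\pi^Y$ is $\pi$. By convexity of $\Wc_2^2$ and Talagrand's inequality for $\pi^Y$,
\[
\Wc_2^2(X_s,\pi)\le\frac{2\Hc(s)}{\kappa+m}\le\frac{w^2}{16}.
\]
This is (ii). Talagrand's inequality for $\Nc$ gives $\|V_t\|\le\sqrt d+\sqrt{2\Hc(t)}$. Thus $\|V_t\|^2\le2d+4\Hc(t)$, and (iii) follows from \eqref{eq:Hc}.

For (iv), let $\hat Z$ be the stage with the same potential $U_Y$ and the same noise, started from $\hat X_0$. It is stationary given $Y$, so $\|\hat V_u\|=\sqrt d$. For $t$ as in (iv) we have $(L+\kappa)t^2\le2Lt^2+320t^2/s^2\le7$. Put $S=\sup_{u\le t}|X_u-\hat X_u|$. By \eqref{eq:stage}, $|V_u-\hat V_u|\le(L+\kappa)uS/7\le uS/t^2$ for $u\le t$. Integration gives $S\le|X_0-\hat X_0|+S/2$. Hence $\|V_u-\hat V_u\|\le2uw/t^2$, which proves (iv).

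\emph{Step 3: the conditional mean of the spring force.} Let $\Pi=\law(Y,\hat X_0)\otimes\Nc$. It has the same $Y$-marginal as $\law(Y,Z_t)$, so $\Hc(t)=\KL(\law(Y,Z_t)|\Pi)$. Under $\Pi$, the law of $Y$ given $(x,v)$ is $\Nc(x,\kappa^{-1}I)$. We apply the chain rule in this order, and then Talagrand's inequality for that Gaussian:
\[
\Hc(t)\ge\E\,\KL\big(\law(Y|Z_t)\,\big|\,\Nc(X_t,\kappa^{-1}I)\big)\ge\frac\kappa2\,\big\|\E[Y|Z_t]-X_t\big\|^2 .
\]
The function $\bar c_t(z)=\E[\kappa(Y-X_t)\,|\,Z_t=z]$ therefore satisfies
\begin{equation}\label{eq:cbar}
\int_0^s\frac t{24}\|\bar c_t(Z_t)\|^2\,\dd t\le\frac\kappa{12}\int_0^st\Hc(t)\,\dd t\le\frac5{12}\kappa w^2 .
\end{equation}

\emph{Step 4: removing the anchor.} Choose $a\in(0,s)$ so small that $\int_0^a\frac t{24}\|\kappa(Y-X_t)\|^2\dd t\le\frac1{12}\kappa w^2$. On $[a,s]$ the friction is bounded, so the Markovian projection theorem applies. It provides a weak solution on $[a,s]$ with force $\nabla\Psi(x)-\bar c_t(z)$ and the same one-time marginals as $Z$. We attach it to $(Z_t)_{t\le a}$, conditionally independently given $Z_a$, and concatenate the two Brownian motions. The result is a stage whose control is $\kappa(Y-X_t)$ before time $a$ and $\bar c_t(Z_t)$ afterwards. It satisfies (i) by \eqref{eq:cbar}. It inherits (ii)--(iv), since these concern only one-time marginals.

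If $\kappa=0$, then $m\ge320s^{-2}$. We take $c=0$, and Steps 1 and 2 apply with $U_Y=\Psi$ and no anchor.
\end{proof}

Lemma~\ref{lem:aux} brings the law closer to $\pi$ but does not reach it. A final short stage does.

\begin{lemma}[Last stage]\label{lem:last}
Let $\rho\in\Pc_2$, $w\ge\Wc_2(\rho,\pi)$ and $Ls^2\le1$. There is a stage with $X_0\sim\rho$ and $X_s\sim\pi$ whose force satisfies, for $t\le s$,
\[
\|F_t-\nabla\Psi(X_t)\|\le15w/s^2,\qquad\|F_t-\nabla\Psi(X_0)\|\le15w/s^2+Lt\sqrt d .
\]
\end{lemma}

\begin{proof}
Couple $X_0\sim\rho$ and $\hat X_0\sim\pi$ optimally, and let $\hat Z$ be the stationary stage started from $\hat X_0$. By \eqref{eq:stage}, an additional constant force $f$ displaces the position by $-ft^2/14$. Hence
\[
X_t=\hat X_t+(1-t^2/s^2)(X_0-\hat X_0)
\]
is the position of a stage with force $F_t=\nabla\Psi(\hat X_t)+14s^{-2}(X_0-\hat X_0)$, and $X_s=\hat X_s$. The two bounds follow from $L\le s^{-2}$, $\|X_t-\hat X_t\|\le w$ and $\|\hat X_t-\hat X_0\|\le t\sqrt d$.
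\end{proof}

\subsubsection{Convergence analysis}
Given a restart scheme and any $\rho\in\Pc_2$, put $\Delta_1=\Wc_2(\rho,\pi_{\tau_1})$ and $\Delta_k=\Wc_2(\pi_{\tau_{k-1}},\pi_{\tau_k})$ for $k\ge2$. Define
\begin{equation}\label{eq:E}
w_k=\sum_{i=1}^k4^{i-k}\Delta_i,\qquad
\Ec=\Big(\frac{320}{s^2}-m\Big)_+\sum_{k=1}^nw_k^2+\frac{w_n^2}{s^2}.
\end{equation}
Young's convolution inequality gives $\sum_{k\le n}w_k^2\le2\sum_{k\le n}\Delta_k^2$.

\begin{theorem}[Convergence in backward KL]\label{thm:main}
Under Assumptions~\ref{ass:pot} and~\ref{ass:scheme}, for every $\rho\in\Pc_2$,
\[
\KL(\pi_0|X_T)\le\KL(\rho|X_0)+C\Ec .
\]
\end{theorem}

\begin{proof}
Set $\rho_0=\rho$. For $k<M$, apply Lemma~\ref{lem:aux} to $\rho_{k-1}$, $\pi_{\tau_k}$, $w_k$ and $s_k$, and let $\rho_k$ be the law of the final position. The hypothesis $\Wc_2(\rho_{k-1},\pi_{\tau_k})\le w_k$ holds by induction, because of (ii) and $w_{k+1}=w_k/4+\Delta_{k+1}$. For $k=M$ use Lemma~\ref{lem:last}, so that $\rho_M=\pi_0$.

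In each stage we compare the auxiliary process with \eqref{eq:anuld} by Lemma~\ref{lem:girsanov}, where $1/(4\gamma_t)=t/24$. With $\kappa_k=(320s_k^{-2}-m)_+$, summing over the stages gives
\[
\KL(\pi_0|X_T)\le\KL(\rho|X_0)+\frac12\sum_{k<M}\kappa_kw_k^2+\frac{5w_M^2}{s_M^2}.
\]
In the closing stages $w_{n+j}^2=16^{-j}w_n^2$, $s_{n+j}^{-2}=4^js^{-2}$ and $\kappa_{n+j}\le320\cdot4^js^{-2}+K$. Together they contribute at most $C(s^{-2}+K)w_n^2$. This is at most $C\Ec$, because $K\le\kappa_n$.
\end{proof}

\begin{corollary}[Rates]\label{cor:rates}
Given $T>0$, take $J\ge3$ with $2^J\ge\sqrt LT$, and $s=T/(n+1-2^{-J})$ with $n$ as below.
\begin{enumerate}
\item[(a)] For $n=\max\{1,\lceil\sqrt KT\rceil\}$ and $\tau_k=1-k/n$,
\[
\KL(\pi_0|X_T)\lesssim\Big(\frac1{T^2}+\frac{\sqrt K}T\Big)\Ac+\min\Big\{\KL(\pi_1|X_0),\ \Big(\frac1{T^2}+K\Big)\Wc_0^2\Big\}.
\]
\item[(b)] Let $m>0$, $T\ge36/\sqrt m$ and $n=\lfloor\sqrt mT/18\rfloor-1$. Let $\tau_k=\chi(k/n)$, where $\chi\in C^1[0,1]$ decreases from $1$ to $0$ and $|\dot\chi(r)|\le\alpha(1-r)^2$. Then
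\[
\KL(\pi_0|X_T)\lesssim\frac{\alpha\Ac}{\sqrt m\,T^3}+m\,e^{-c\sqrt mT}\,\Wc_0^2 .
\]
If instead $\tau_k=2^{-k}$ for $k<n$, then $\KL(\pi_0|X_T)\lesssim m\,e^{-c\sqrt mT}(\Ac+\Wc_0^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $s\ge T/(2n)$ and $K\le n^2/T^2$, so $\Ec\lesssim n^2T^{-2}\sum\Delta_k^2$. By \eqref{eq:cs}, the sum is at most $\Ac/n$ for $\rho=\pi_1$, and at most $2\Ac/n+2\Wc_0^2$ for $\rho=\law X_0$. It remains to use $n\le1+\sqrt KT$.

(b) Here $s\ge18/\sqrt m$, so the first term of $\Ec$ vanishes and $\Ec\le mw_n^2$. Also $n\ge\sqrt mT/54$. For $\rho=\law X_0$, \eqref{eq:cs} and Cauchy--Schwarz give
\begin{equation}\label{eq:wn}
w_n^2\lesssim16^{-n}\Wc_0^2+\Ac\sum_{k=1}^n16^{k-n}(\tau_{k-1}-\tau_k).
\end{equation}
For the first choice of levels, $\tau_{k-1}-\tau_k\le\alpha(n-k+1)^2/n^3$ and the sum is $\Oc(\alpha n^{-3})$. For the second, $\tau_{k-1}-\tau_k\le2^{1-k}$ and the sum is $\Oc(2^{-n})$.
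\end{proof}

\subsection{Optimality}
We call a deterministic friction \emph{admissible} if $[0,T]$ splits into finitely many intervals, on each of which it has one of two forms. Either it is nonnegative, measurable and bounded, or it equals $r/(t-t_0)$, where $r>0$ and $t_0$ is the left endpoint. The second form is interpreted as in \eqref{eq:stage}, with $r$ and $2r$ in place of $6$ and $12$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\ge0$ and $T,A>0$. There is a path on $\R$ that satisfies Assumption~\ref{ass:pot} with $m\ge-K$, $L\le\max\{K,T^{-2}\}$ and $\Ac\le A$, and has the following property. For every nonincreasing $\tau:[0,T]\to[0,1]$ and every admissible friction, the solution of \eqref{eq:anuld} with $Z_0\sim\pi_1\otimes\Nc$ satisfies
\[
\KL(\pi_0|X_T)\ge2\|\pi_0-\law X_T\|_{\mathrm{TV}}^2\gtrsim\min\Big\{1,\Big(\frac1{T^2}+\frac{\sqrt K}T\Big)A\Big\}.
\]
\end{theorem}

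The proof is in Appendix~\ref{app:lower}. The path is fixed before the schedule and the friction, so the bound also holds when these are tuned with full knowledge of the path.

\section{Discrete Time Analysis}\label{sec:disc}
We divide stage $k<M$ into steps of length $h_k=\min\{h,s_k/8\}$. The last stage is a single step of length $h_M=h$. The total number of steps is $N\le(n+1)2^J+16\lesssim ns/h$. The exponential Euler scheme freezes the gradient at the beginning of each step and integrates everything else exactly. On a step of stage $k$ that begins at time $a$, measured from the start of the stage, it reads
\begin{equation}\label{eq:ee}
\dd\dX_t=\dV_t\,\dd t,\qquad
\dV_t=\Big(\frac at\Big)^6\dV_a-\frac{t^7-a^7}{7t^6}\nabla\Psi_{\tau_k}(\dX_a)+\int_a^t\Big(\frac ut\Big)^6\sqrt{\frac{12}u}\,\dd W_u .
\tag{EE}
\end{equation}
The term with $\dV_a$ is absent for $a=0$. Each step takes one gradient evaluation and one Gaussian draw with explicit mean and covariance. The singularity of the friction therefore causes no difficulty in the implementation.

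\begin{theorem}[Discretization error]\label{thm:disc}
Under Assumptions~\ref{ass:pot} and~\ref{ass:scheme}, for every $\rho\in\Pc_2$ and with the notation \eqref{eq:E},
\[
\KL(\pi_0|\dX_T)\le\KL(\rho|\dX_0)+C\Ec+CL^2h^2\Big(ns^2d+\sum_{k=1}^nw_k^2\Big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:disc}, compares the auxiliary process directly with \eqref{eq:ee}. No triangle inequality is needed, which is why the result holds in $\KL$.

\begin{corollary}[Complexity]\label{cor:complexity}
Let $\eps\in(0,1]$ and $\Bc=\Ac+\Wc_2^2(\pi_1,\dX_0)$. In each of the following cases there is a restart scheme with $\KL(\pi_0|\dX_T)\lesssim\eps^2$, and hence with total variation error $\Oc(\eps)$, that uses $N$ steps.
\begin{enumerate}
\item[(a)] If $\KL(\pi_1|\dX_0)\le\eps^2$, then $N\lesssim1+L\Ac\sqrt d\,\eps^{-3}+L\sqrt K\Ac^{3/2}\sqrt d\,\eps^{-4}$.
\item[(b)] If $m\ge0$, then $N\lesssim1+L\Bc\sqrt d\,\eps^{-3}$.
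\item[(c)] If $m>0$, then $N\lesssim\frac Lm\sqrt{d+m\Bc}\;\eps^{-1}\log^{3/2}(2+m\Bc/\eps^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we specify $n$, $s$, the levels and a number $h_*$. We then take the least $J\ge3$ with $h\le h_*$, so that $N\lesssim n(1+s/h_*)$.

(a) Take $\rho=\pi_1$, $\tau_k=1-k/n$ and
\[
n=\max\{1,\lceil K\Ac/\eps^2\rceil\},\qquad s^2=\frac{\Ac}{n\eps^2},\qquad h_*=\frac{\eps^2}{L\sqrt{\Ac d}}.
\]
Then $Lh^2\le Lh_*s\le1$, $K\le s^{-2}$ and $\sum_{k\le n} w_k^2\le2\Ac/n$. So every term in Theorem~\ref{thm:disc} is $\Oc(\eps^2)$. Moreover $N\lesssim n+\sqrt n\,L\Ac\sqrt d/\eps^3$, and the claim follows from $n\le1+K\Ac/\eps^2$ and $K\le L$.

(b) Use the same parameters with $K=0$, $\Bc$ in place of $\Ac$, and $\rho=\law\dX_0$.

(c) Take $\rho=\law\dX_0$, $\tau_k=2^{-k}$ for $k<n$, and
\[
n=\lceil\log_2(2+m\Bc/\eps^2)\rceil,\qquad s=\frac{18}{\sqrt m},\qquad h_*=\frac{\eps\sqrt m}{L\sqrt{nd+m\Bc}}.
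\]
Then $Lh_*^2\le1$. By \eqref{eq:wn}, $\Ec\lesssim m2^{-n}\Bc\le\eps^2$. Since $\sum_{k\le n} w_k^2\lesssim\Bc$, the last term in Theorem~\ref{thm:disc} is $\Oc(\eps^2)$ as well.
\end{proof}

\begin{remark}[Score approximation]
Suppose that $-\nabla\Psi_\tau$ is replaced by an estimate $\mathsf s_\theta(\tau,\cdot)$. Let $\eps_{\rm score}^2$ be the sum over all steps of $h_k\|\mathsf s_\theta(\tau_k,\dX_a)+\nabla\Psi_{\tau_k}(\dX_a)\|^2$, taken along the iterates with exact gradients. By Lemma~\ref{lem:girsanov}, the divergence of the exact output from the approximate one is at most $s\,\eps_{\rm score}^2/24$. The total variation error thus grows by at most $\sqrt s\,\eps_{\rm score}$.
\end{remark}

\section{Conclusion, limitations and future work}\label{sec:conclusion}
For paths with Lipschitz gradients, action $\Ac$ and Hessians above $-K$, the best worst-case error of \eqref{eq:anuld} started from $\pi_1$ is of order $(T^{-2}+\sqrt K/T)\Ac$, as long as this quantity is at most one. The optimum is taken over monotone schedules and admissible frictions, and a restarted friction $6/t$ attains it.

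\paragraph{Limitations}
The action of a poorly chosen path can be exponentially large, and our bounds are then large too. For $K=0$ the scheme in Corollary~\ref{cor:rates}(a) has $n=1$, so in the convex case the worst-case optimal rate needs no intermediate levels. The lower bound concerns continuous time and the rate \eqref{eq:new} only. We do not claim that the iteration counts are optimal. For strongly log-concave targets, other algorithms have polylogarithmic dependence on $1/\eps$ \citep{CCRZ}. With approximate scores our guarantee is in total variation rather than in $\KL$.

\paragraph{Future work}
The number of steps in Corollary~\ref{cor:complexity} is linear in $L$, whereas stability alone asks only for $h\lesssim L^{-1/2}$. It would be interesting to know whether an integrator with one gradient per step can achieve dependence $\sqrt L$ along non-convex paths.

\appendix
\section{Proofs of the main results}\label{app:proofs}
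\subsection{Proof of Lemma~\ref{lem:decay}}\label{app:decay}
The transition kernels between positive times preserve $\varpi\otimes\Nc$, so $H$ is nonincreasing. The second claim therefore follows from the first.

Let $\rho=\law X_0$. In Steps 1--3 we assume $\KL(\rho|\varpi)<\infty$, and $Z$ denotes the process with friction $\gamma_t=6/t$ started at a time $a>0$ from $\rho\otimes\Nc$. Write
\[
H_x=\KL(X_t|\varpi),\qquad H_v=\KL(Z_t|\law X_t\otimes\Nc),\qquad D=\tfrac12\Wc_2^2(X_t,\varpi).
\]
Then $H=H_x+H_v\le H(a)=\KL(\rho|\varpi)$.

\paragraph{Step 1: entropy dissipation.}
For $a\le t_1<t_2$ we have the standard inequality
\begin{equation}\label{eq:diss}
H(t_2)+2\int_{t_1}^{t_2}\gamma_tH_v(t)\,\dd t\le H(t_1).
\end{equation}
To see that it needs no further regularity, split $[t_1,t_2]$ into equal intervals $I$. On each, run first the Ornstein--Uhlenbeck flow of the velocity and then the Hamiltonian flow. The first leaves $H_x$ unchanged and multiplies $H_v$ by at most $\exp(-2\int_I\gamma)$, by the Gaussian log-Sobolev inequality. The second leaves $H$ unchanged. Sum these estimates and refine the partition. The splitting converges in law because $\nabla U$ is Lipschitz, and $H$ and $H_v$ are weakly lower semicontinuous. Fatou's lemma gives \eqref{eq:diss}.

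\paragraph{Step 2: a second-order inequality.}
We claim that, in the sense of distributions on $(a,\infty)$,
\begin{equation}\label{eq:acc}
D''+\gamma D'\le2H_v-H_x=3H_v-H .
\end{equation}
This is a form of the inequality of \citet{Lu}. We prove it under our assumptions by smoothing the position.

Let $X^\delta_t=X_t+\delta\xi$ with an independent $\xi\sim\Nc$. Its density $q_t$ is smooth and positive, and $-\nabla^2\log q_t\preceq\delta^{-2}I$. By Caffarelli's theorem, the Brenier map from $q_t$ to $\varpi$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $t$. Put $D_\delta=\frac12\Wc_2^2(q_t,\varpi)$. Let $j_t(x)$ and $\Theta_t(x)$ be the mean and the covariance of $V_t$ given $X_t^\delta=x$. Then $\partial_tq+\nabla\cdot(jq)=0$. The superposition principle gives a process $\Gamma$ with $\Gamma_t\sim q_t$ and $\dot\Gamma_t=j_t(\Gamma_t)$. As a curve in $L^2$ it is locally Lipschitz, with derivative $j_t(\Gamma_t)$ for almost every $t$.

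Fix a compact interval $I\subset(a,\infty)$ and $t\in I$. Let $\nabla u$ be the Brenier map at time $t$, and put $\varphi=\frac12|\cdot|^2-u$ and $g(r)=\E\varphi(X^\delta_r)$. The coupling $(\Gamma_r,\nabla u(\Gamma_t))$ of $q_r$ and $\varpi$ yields
\begin{equation}\label{eq:barrier}
D_\delta(r)-D_\delta(t)\le g(r)-g(t)+B(r),
\end{equation}
where
\[
B(r)=\E\big[u(\Gamma_r)-u(\Gamma_t)-\langle\nabla u(\Gamma_t),\Gamma_r-\Gamma_t\rangle\big].
\]
Averaging $\varphi$ over $\xi$ produces a smooth function with bounded Hessian. By It\^o's formula, $g$ is $C^2$, with $g'(r)=\E\langle\nabla\varphi(X^\delta_r),V_r\rangle$ and
\[
g''(r)+\gamma_rg'(r)=\E\langle V_r,\nabla^2\varphi(X_r^\delta)V_r\rangle-\E\langle\nabla\varphi(X_r^\delta),\nabla U(X_r)\rangle .
\]
We have $\|\nabla\varphi(X^\delta_r)\|\le\sqrt{2D_\delta(t)}+(1+\Lambda)\|X_r-X_t\|$, so $g''$ is bounded uniformly over $r,t\in I$. Also $0\le B(r)\le\frac\Lambda2\|\Gamma_r-\Gamma_t\|^2$. By \eqref{eq:barrier}, $D_\delta$ is therefore semiconcave on $I$. The singular part of its second derivative is nonpositive, so it suffices to bound $D_\delta''$ almost everywhere.

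Let $t$ be a point at which $D_\delta$ is twice differentiable and $\Gamma$ has the $L^2$ derivative $j_t(\Gamma_t)$. The Lipschitz map $\nabla u$ is almost surely differentiable at $\Gamma_t$. The integrand of $B(r)/(r-t)^2$ is dominated by $\frac\Lambda2|\Gamma_r-\Gamma_t|^2/(r-t)^2$, which converges in $L^1$ as $r\to t$. Hence
\[
\frac{2B(r)}{(r-t)^2}\longrightarrow\int\langle j_t,\nabla^2u\,j_t\rangle\,q_t\,\dd x .
\]
Now \eqref{eq:barrier} gives $D_\delta'(t)=g'(t)$ and, with the index $t$ omitted,
\begin{equation}\label{eq:second}
D_\delta''+\gamma D_\delta'\le\E|V|^2-\E\tr\big(\nabla^2u\,\Theta\big)(X^\delta)+\E\langle\nabla u(X^\delta)-X^\delta,\nabla U(X)\rangle .
\end{equation}

Since $\xi$ is centered and independent of $X$, the last term equals $\E\langle\nabla u(X^\delta)-X,\nabla U(X)\rangle$. By convexity of $U$ it is at most $\int U\dd\varpi-\E U(X)$.

For the trace we use $\tr(P\Theta)\ge d+\log\det P+\log\det\Theta$, valid for positive semidefinite matrices. Let $\ent$ denote differential entropy. All entropies below are finite, because $H$ and the second moments are. The Monge--Amp\`ere equation gives
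\[
\E\log\det\nabla^2u(X^\delta)=\ent(\varpi)-\ent(X^\delta).
\]
Gaussians maximize entropy for a given covariance, and $V$ is independent of $X^\delta$ given $X$. Therefore
\[
\E\log\det\Theta(X^\delta)+d\log(2\pi e)\ge2\ent(V|X^\delta)\ge2\ent(V|X).
\]
We insert these bounds into \eqref{eq:second} and use the identities
\[
2H_v=\E|V|^2-2\ent(V|X)+d\log(2\pi),\qquad H_x=\E U(X)-\ent(X)-\int U\dd\varpi+\ent(\varpi).
\]
The result is
\[
D_\delta''+\gamma D_\delta'\le2H_v-H_x+\ent(X^\delta)-\ent(X).
\]
The remainder satisfies
\[
0\le\ent(X^\delta)-\ent(X)=\E[U(X^\delta)-U(X)]+\KL(X|\varpi)-\KL(X^\delta|\varpi).
\]
It is bounded uniformly in $t$ and $\delta\le1$, and it tends to zero as $\delta\downarrow0$ by lower semicontinuity. Since $D_\delta\to D$ locally uniformly, \eqref{eq:acc} follows.

\paragraph{Step 3: the energy.}
Define $E=tD'+5D+\frac14t^2H$. By \eqref{eq:diss}, $H'\le-12H_v/t$ in distributions. Together with \eqref{eq:acc} this gives
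\[
E'=t(D''+\gamma D')+\tfrac12tH+\tfrac14t^2H'\le-\tfrac12tH .
\]
The metric derivative of $\law X_t$ is at most $\|\E[V_t|X_t]\|$, which is at most $\sqrt{2H_v}$ by Talagrand's inequality. Hence $|D'|\le2\sqrt{DH}$ almost everywhere. It follows that $t|D'|\le4D+\frac14t^2H$, so $E\ge0$. Integrating the bound on $E'$, we obtain
\[
\int_a^\infty tH(t)\,\dd t\le10D(a)+4a\sqrt{D(a)H(a)}+\tfrac12a^2H(a).
\]

\paragraph{Step 4: passing to the limit.}
The numbers $D(a)=\frac12\Wc_2^2(\rho,\varpi)$ and $H(a)=\KL(\rho|\varpi)$ do not depend on $a$. We let $a\downarrow0$ and use \eqref{eq:approx}, lower semicontinuity and Fatou's lemma. This proves the lemma when $\KL(\rho|\varpi)<\infty$. For general $\rho\in\Pc_2$, apply the result to $\rho*\Nc(0,\sigma^2I)$, which has finite relative entropy. Then let $\sigma\downarrow0$ in the same way, using that $Z_t$ is a Lipschitz function of $X_0$. \qed

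\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Step 1: a tilted double well.}
For $R\ge0$ let
\[
\Psi(x)=\begin{cases}R^2-x^2/2,&|x|\le R,\\(|x|-2R)^2/2,&|x|\ge R,\end{cases}
\]
and let $p=e^{-\Psi}/\mathcal Z$ be the normalized density. The derivative $\Psi'$ is $1$-Lipschitz, and
\[
\sqrt{2\pi}\le\mathcal Z\le2\sqrt{2\pi}+2Re^{-R^2/2}\le7.
\]
For $\delta\in(0,\frac14]$ define
\[
p_\tau(x)=\big(1+\delta(1-\tau)\tanh x\big)\,p(x).
\]
These are probability densities because $p$ is even. The second derivative of $\log(1+\delta(1-\tau)\tanh x)$ is at most $\frac13+\frac19$ in absolute value. So $\Psi_\tau=-\log p_\tau$ satisfies $|\Psi_\tau''|\le2$, and it is convex if $R=0$.

The flux in the continuity equation for $(p_\tau)$ has absolute value $\delta\int_{|x|}^\infty p(y)\tanh y\,\dd y\le\delta\bar F(|x|)$, where $\bar F(x)=\int_x^\infty p$. Hence the action is at most $\frac83\delta^2\int_0^\infty\bar F^2/p$. On $[0,2R]$ we use $\bar F\le1$ and
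\[
\int_0^{2R}\frac{\dd x}{p(x)}\le7\big(\sqrt{\pi/2}\,e^{R^2}+Re^{R^2/2}\big).
\]
On $[2R,\infty)$ we use $\bar F\le\sqrt{\pi/2}\,p$. The action is therefore at most $C_0\delta^2e^{R^2}$ for an absolute constant $C_0$.

\paragraph{Step 2: the flux across the barrier.}
We claim that for every nonincreasing schedule and every admissible friction,
\begin{equation}\label{eq:maxprinciple}
e^{-4\delta/3}\,\pi_{\tau(t)}\otimes\Nc\le\law Z_t\le e^{4\delta/3}\,\pi_{\tau(t)}\otimes\Nc .
\end{equation}
Suppose first that the schedule is a step function. While $\tau$ is constant, the transition kernels preserve $\pi_\tau\otimes\Nc$, and so they preserve bounds by multiples of this measure. Since $|\partial_\tau\log p_\tau|\le4\delta/3$, a jump from $\tau$ to $\tau'$ worsens such bounds by at most the factor $e^{4\delta|\tau-\tau'|/3}$. The jumps, starting from level $1$, add up to at most one. This proves \eqref{eq:maxprinciple} for step functions. A general monotone schedule is a uniform limit of monotone step functions. The solutions converge by Gr\"onwall's inequality, because $\Psi_\tau'(x)$ is Lipschitz in $(\tau,x)$, and \eqref{eq:maxprinciple} passes to the limit.

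By \eqref{eq:maxprinciple}, the density of $Z_t$ with respect to $\pi_{\tau(t)}\otimes\Nc$ differs from one by at most $2\delta$. Under $\pi_{\tau(t)}\otimes\Nc$ the velocity is centered and independent of the position. For a smooth nondecreasing $\phi$ with compactly supported derivative we thus get
\[
\E\phi(X_T)-\E\phi(X_0)=\int_0^T\E[\phi'(X_t)V_t]\,\dd t\le2\delta\sqrt{2/\pi}\int_0^T\!\!\int\phi'\,p_{\tau(t)}\,\dd x\,\dd t .
\]
Let $\phi$ tend to the indicator of $(0,\infty)$. Since $p_\tau(0)=p(0)\le e^{-R^2}/\sqrt{2\pi}$, we obtain
\[
\mathbb P(X_T>0)\le\tfrac12+\delta Te^{-R^2}.
\]
On the other hand,
\[
\pi_0\big((0,\infty)\big)-\tfrac12=\delta\int_0^\infty p(x)\tanh x\,\dd x\ge\frac{\delta\tanh1}7\int_1^\infty e^{-y^2/2}\dd y\ge\frac\delta{25}.
\]
For the horizon $e^{R^2}/50$, the total variation error is therefore at least $\delta/50$.

\paragraph{Step 3: scaling.}
Given $K,T,A$, set
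\[
\lambda=\min\{50T,\sqrt{2/K}\},\qquad e^{R^2}=\frac{50T}\lambda,\qquad\delta^2=\min\Big\{\frac1{16},\frac A{50C_0\lambda T}\Big\},
\]
and use the potentials $\Psi_\tau(x/\lambda)$. Their gradients are Lipschitz with constant $2/\lambda^2\le\max\{K,T^{-2}\}$. If $\lambda=50T$, then $R=0$ and they are convex. Otherwise their second derivatives are at least $-2/\lambda^2=-K$. The action is at most $\lambda^2C_0\delta^2e^{R^2}\le A$.

The process $(X_{\lambda t}/\lambda,V_{\lambda t})$ solves the unscaled equation with the admissible friction $\lambda\gamma_{\lambda t}$, up to the horizon $T/\lambda=e^{R^2}/50$. By Step 2 the total variation error is at least $\delta/50$. Since $1/(\lambda T)\gtrsim T^{-2}+\sqrt K/T$, Pinsker's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:disc}}\label{app:disc}
We use the auxiliary stages from the proof of Theorem~\ref{thm:main} and compare them with \eqref{eq:ee}. Fix $k<M$, let $Z$ be the auxiliary stage, and let $\lfloor t\rfloor$ be the last grid point before $t$. By Lemma~\ref{lem:girsanov} and Lemma~\ref{lem:aux}(i), the divergence grows during this stage by at most
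\[
\int_0^{s_k}\frac t{24}\big\|\nabla\Psi_{\tau_k}(X_t)-c_t-\nabla\Psi_{\tau_k}(X_{\lfloor t\rfloor})\big\|^2\dd t
\le\kappa_kw_k^2+\frac{L^2}{12}\int_0^{s_k}t\,\|X_t-X_{\lfloor t\rfloor}\|^2\,\dd t .
\]
Since $h_k\le\min\{s_k/8,L^{-1/2}\}$, property (iv) gives $\|X_t-X_0\|\le t\sqrt d+w_k$ on the first step. This step contributes at most $\frac12h_k^4d+h_k^2w_k^2$ to the last integral. On any later step $I$ we have $t\le2u$ for all $t,u\in I$, and so
\[
t\,\|X_t-X_{\lfloor t\rfloor}\|^2\le2h_k\int_Iu\|V_u\|^2\,\dd u .
\]
By property (iii), the later steps together contribute at most $2h_k^2(ds_k^2+20w_k^2)$. The cost of stage $k$ is thus at most
\[
\kappa_kw_k^2+L^2h^2(ds_k^2+4w_k^2).
\]
The last stage is one step of length $s_M=h$. By the second bound in Lemma~\ref{lem:last}, its cost is at most
\[
\int_0^h\frac t{12}\Big(\frac{225w_M^2}{h^4}+L^2t^2d\Big)\dd t\le\frac{10w_M^2}{s_M^2}+L^2h^2ds_M^2 .
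\]
We add up the stages. The terms without the factor $L^2h^2$ sum to at most $C\Ec$, as in the proof of Theorem~\ref{thm:main}. For the others we use $\sum_{k\le M}s_k^2\le2ns^2$ and $\sum_{k\le M}w_k^2\le2\sum_{k\le n}w_k^2$. \qed

\section{Girsanov's theorem and helper results}\label{app:tools}
\begin{lemma}\label{lem:girsanov}
Let $Z$ be a stage on $[0,s]$ with force $F$. Let $\tilde Z$ be a stage with force $f_t(\tilde X)$, where $f_t(x_\cdot)$ is either a Lipschitz function of $x_t$ or a measurable function of the position at the last point of a finite grid. Then
\[
\KL(X_s|\tilde X_s)\le\KL(X_0|\tilde X_0)+\int_0^s\frac{\|F_t-f_t(X)\|^2}{4\gamma_t}\,\dd t .
\]
The same holds for constant friction and the force $\nabla\Psi_{\tau(t)}(x_t)$, with $\KL(Z_0|\tilde Z_0)$ as the first term.
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. The equation for $\tilde Z$ is solved pathwise, so $\tilde X_s=\Phi(\tilde X_0,\tilde W)$ for a measurable map $\Phi$. With $\theta_t=(f_t(X)-F_t)/\sqrt{2\gamma_t}$, uniqueness gives $X_s=\Phi(X_0,W+\int_0^\cdot\theta_t\,\dd t)$. By Girsanov's theorem in the form of \citet[Proposition~1]{Le}, the law of a Brownian motion with adapted drift $\theta$ has entropy at most $\frac12\E\int|\theta_t|^2\dd t$ relative to Wiener measure. We apply this conditionally on $X_0$, and conclude by the chain rule and the data processing inequality. The proof for constant friction is the same.
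\end{proof}

We also use the following known results.

\paragraph{Markovian projection} \citep[Corollary~3.7]{BS}. Let $\dd Z_t=\beta_t\,\dd t+\sigma_t\,\dd W_t$ on a bounded interval, with $\beta$ adapted, $\E\int|\beta_t|\,\dd t<\infty$, and $\sigma$ deterministic and bounded, possibly degenerate. Then the equation with drift $\E[\beta_t|Z_t=z]$ and the same $\sigma$ has a weak solution with the same one-time marginals as $Z$.

\paragraph{Velocity fields and superposition.} An absolutely continuous curve in $(\Pc_2,\Wc_2)$ solves a continuity equation with a velocity field whose $L^2$ norm equals the metric derivative. Conversely, the $L^2$ norm of any velocity field bounds the metric derivative \citep[Theorem~8.3.1]{AGS}. Suppose that a weakly continuous curve of probability measures solves a continuity or Fokker--Planck equation whose coefficients are integrable along the curve. Then it is the family of marginals of a weak solution of the corresponding ordinary or stochastic differential equation (\citealp[Theorem~8.2.1]{AGS}; \citealp[Theorem~2.5]{Tr}).

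\paragraph{Transport to a strongly log-concave measure.} Let $\varpi\propto e^{-U}$, where $U$ is $\mu$-strongly convex. Talagrand's inequality states that $\Wc_2^2(\nu,\varpi)\le\frac2\mu\KL(\nu|\varpi)$ for all $\nu$. The Brenier map $\nabla u$ from a positive density $q$ to $\varpi$ satisfies the Monge--Amp\`ere equation $q=\varpi(\nabla u)\det\nabla^2u$ almost everywhere. See \citet{Vi} for both facts. If in addition $q$ is smooth and $-\nabla^2\log q\preceq\beta I$, then $\nabla u$ is $\sqrt{\beta/\mu}$-Lipschitz \citep{Ca,CP}. This bound is usually stated for smooth $U$. It extends to our potentials by mollification and the stability of Brenier maps.

\end{document}
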